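# Degrees of freedom of the equilibria of a water tank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string ($n=1$) or a membrane ($n=2$) carrying a given volume of water may have a continuum of stable equilibria. We bound its Hausdorff dimension in the model of Bonnans, Bessi Fourati and Smaoui, on bounded Lipschitz domains. Without obstacle the dimension is at most $2n$, whatever the load and the size of the tank, and at most $3$ on a simply connected plane domain. These values are attained. With an arbitrary obstacle the bound is $\max(2n,N-1)$, where $N$ is the largest number of disjoint regions of the domain with first Dirichlet eigenvalue at most one. This bound is attained on every domain with $N>2n$. Finally, on a simply connected plane domain with neither load nor obstacle, which is the case of Temam's plasma problem, the global minimizers form a finite graph.

*Keywords:* Obstacle problem; Neutral equilibria; Dimension reduction; Multiplicity of eigenvalues; Plasma problem

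## 1. Introduction

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $n\in\{1,2\}$. A membrane clamped on $\partial\Omega$ carries a load $f\in L^2(\Omega)$ and a volume $L>0$ of water. Its downward displacement is limited by a measurable obstacle $\Phi:\Omega\to\mathbb R\cup\{+\infty\}$, and the set $K=\{v\in H_0^1(\Omega);\ v\le\Phi \text{ a.e.}\}$ is assumed nonempty. In the model of Bonnans, Bessi Fourati and Smaoui [4], the equilibria of least energy solve

$$\operatorname*{Min}_{v\in K}\ F(v):=\max_{h\in\mathbb R}\Big\{\frac12\int_\Omega|\nabla v|^2-\frac12\int_\Omega(v-h)_+^2-\int_\Omega fv-hL\Big\}.\tag{RP}$$

The maximizing $h$ is the water level. In general $F$ is neither convex nor twice differentiable. Existence and optimality conditions are established in [4]. The expansions of solutions given there assume a second-order sufficient condition, under which the solution is isolated. We ask what happens without it: *in how many independent ways can the water move while the tank stays in stable equilibrium?*

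When $f=0$ and $\Phi=+\infty$, the optimality system is the plasma problem of Temam [21]. Its solution is unique on small domains, but Schaeffer [17] showed that it need not be unique in general. Kinderlehrer and Spruck [14] studied the shape of minimizers, and Bartolucci, Hu, Jevnikar and Yang [1] studied generic properties. In capillarity, containers with a continuum of noncongruent equilibria are called exotic, see Wente [24]. We know of no study of the dimension of the solution set of (RP). A Lyapunov–Schmidt reduction bounds it only by the number of Dirichlet eigenvalues not exceeding one, which grows with the tank.

The closest linear result is the theorem of Cheng [6], by which the second eigenvalue of a plane domain has multiplicity at most three. See Bérard and Helffer [3] for a survey and [11] for domains with holes. Chen, Long and Zhang [5] obtain this bound, and its sharpness, for arbitrary bounded connected open sets. These results do not apply to (RP), for two reasons. The second variation is not a quadratic form. Moreover, the part of the membrane left free by the obstacle is only quasi-open, so that unique continuation and the local structure of nodal sets are not available.

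We prove that, without obstacle, the stable equilibria form a set of dimension at most $2$ for a string, $3$ for a simply connected membrane, and $4$ for any membrane. An obstacle can raise the dimension further by dividing the tank into basins, and we determine by how much (Theorems 5.2, 6.2 and 6.3). The proof iterates the second-order analysis of [4], in the manner of Federer's dimension reduction [8], until a linear problem is reached. It then extends Cheng's bound to that problem with no regularity assumption. In the last section a nonlinear argument lowers the bound to $1$ for the global minimizers of a simply connected tank with neither load nor obstacle (Theorem 7.1).

## 2. Setting and derived problems

Set $H=H_0^1(\Omega)$, $\|v\|=\|\nabla v\|_{L^2}$ and $v_\pm=\max(\pm v,0)$. Elements of $H$ are extended by zero. For a closed convex set $C$ and $v\in C$, let $\mathcal R_C(v)$ be the cone generated by $C-v$, and $T_C(v)$ its closure.

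We say that $x$ lies *between* $y$ and $z$ if $\min(y,z)\le x\le\max(y,z)$. A *box* is a closed convex subset of $H$ containing every element of $H$ that lies between two of its elements. Thus $K$ is a box. An *ideal* is a closed subspace $V$ such that $y\in V$, $x\in H$ and $|x|\le|y|$ imply $x\in V$. We need a form of polyhedricity (Mignot [16], and [4, Proposition 6.1]) that can be iterated.

**Lemma 2.1.** *Let $C$ be a box, $v\in C$, and $\mu$ a continuous linear form that is nonnegative on $C-v$. Then $C'=T_C(v)\cap\ker\mu$ is a box, $\mathcal R_C(v)\cap\ker\mu$ is dense in $C'$, and $C'\cap(-C')$ is an ideal.*

**Proof.** Let $y\in C'$ be the limit of $y_k\in\mathcal R_C(v)$, and let $x$ lie between $0$ and $y$. The pointwise median $x_k$ of $0,y_k,x$ lies between $0$ and $y_k$, so it belongs to $\mathcal R_C(v)$. Lattice operations are continuous in $H$, hence $x_k\to x$ and $x\in T_C(v)$. Likewise $y-x\in T_C(v)$, and so $\mu(x)=0$. Thus $x\in C'$. In particular $x_k\in C'$, and the choice $x=y$ proves the density.

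If $x$ lies between $y,z\in C'$, then $x_+$ lies between $0$ and $y_++z_+\in C'$, and $-x_-$ lies between $0$ and $-y_--z_-\in C'$. Hence $x\in C'$. Taking $z=-y$ gives the last assertion. □

Consider data $P=(C,W,Z,f,L)$, where $C$ is a box and $W,Z$ are disjoint measurable subsets of $\Omega$. We allow two cases:

- the original problem (RP), which is $(K,\emptyset,\Omega,f,L)$;
- the *conic problems*, where $C$ is a cone, $|W|>0$, $f=0$ and $L=0$.

Set $\beta_P(u)=u1_W+u_+1_Z$ and

$$J_P(v,h)=\frac12\|v\|^2-\frac12\int\beta_P(v-h)^2-\int fv-hL,\qquad F_P(v)=\max_hJ_P(v,h).$$

The maximum is attained at the unique root $h_P(v)$ of $\int\beta_P(v-h)=L$. Given $v$, put

$$u=v-h_P(v),\qquad W'=W\cup(Z\cap\{u>0\}),\qquad Z'=Z\cap\{u=0\}.$$

Then $|W'|>0$, and the nonincreasing function $c\mapsto\int\beta_P(u-c)$ has one-sided derivatives at most $-|W'|$ at $0$. Since $\beta_P$ is pointwise $1$-Lipschitz, it follows that

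$$h_P(v+z)-h_P(v)=O(\|z\|)\quad\text{as }z\to0.\tag{1}$$

In particular $h_P$ is continuous. Hence $F_P$ is of class $C^1$, with

$$DF_P(v)z=\int\nabla v\cdot\nabla z-\int(\beta_P(u)+f)z.$$

A point $v\in C$ is *stationary* if $DF_P(v)\ge0$ on $C-v$. Its *derived problem* is

$$P_v=(C',W',Z',0,0),\qquad C'=T_C(v)\cap\ker DF_P(v),$$

which is conic by Lemma 2.1. A conic problem is *nonnegative* if $F_P\ge0$ on $C$. Its minimizers then form the cone $\mathcal N(P)=\{z\in C;\ F_P(z)=0\}$. A stationary point $v$ is *stable* if $P_v$ is nonnegative.

For (RP), stability is the second-order necessary condition of [4, Theorem 7.3]. We denote by $\Sigma$ the set of stable points of (RP), and by $S$ the set of its global solutions.

**Lemma 2.2.** *Let $v$ be stationary for $P$. If $t_k\downarrow0$ and $z_k\rightharpoonup z$ in $H$, then*

$$t_k^{-1}\big(DF_P(v+t_kz_k)-DF_P(v)\big)z_k=\|z_k\|^2-\|z\|^2+2F_{P_v}(z)+o(1).\tag{2}$$

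*Every local minimizer of $F_P$ on $C$ is stable.*

**Proof.** By (1), $c_k=(h_P(v+t_kz_k)-h_P(v))/t_k$ is bounded. Take a subsequence with $c_k\to c$. Since $z_k\to z$ in $L^2$, the Lipschitz property and dominated convergence give

$$t_k^{-1}\big(\beta_P(u+t_k(z_k-c_k))-\beta_P(u)\big)\to\beta_{P_v}(z-c)\quad\text{in }L^2.$$

The left-hand side has zero integral, so $c=h_{P_v}(z)$. Therefore

$$\int\beta_{P_v}(z-c)\,z=\int\beta_{P_v}(z-c)^2=\|z\|^2-2F_{P_v}(z),$$

and (2) follows.

For $z\in\mathcal R_C(v)\cap C'$, integrating (2) gives $F_P(v+tz)=F_P(v)+t^2F_{P_v}(z)+o(t^2)$. At a local minimizer we get $F_{P_v}(z)\ge0$, and this extends to $C'$ by density. □

## 3. Reduction to a linear problem

Call a subset of $H$ *$d$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^d$. No exceptional set is allowed. Such a set has Hausdorff dimension at most $d$.

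**Lemma 3.1.** *Let $v$ be stable for $P$, and let $v_k\ne v$ be stationary points converging to $v$. Then a subsequence of $(v_k-v)/\|v_k-v\|$ converges strongly to an element of $\mathcal N(P_v)$.*

**Proof.** Write $v_k=v+t_kz_k$ with $\|z_k\|=1$, and assume $z_k\rightharpoonup z\in T_C(v)$. Stationarity gives $DF_P(v_k)z_k\le0\le DF_P(v)z_k$. By (2),

$$t_k^{-1}DF_P(v)z_k+(1-\|z\|^2)+2F_{P_v}(z)\le o(1).$$

Hence $DF_P(v)z=0$, that is, $z\in C'$. All three terms are now nonnegative, so $\|z\|=1$ and $F_{P_v}(z)=0$. □

The next lemma is a variant of the classical tangent cone criterion for rectifiability.

**Lemma 3.2.** *Let $A\subset H$ and $d\ge1$. Assume that for each $v\in A$ there is a cone $\mathcal N_v$, of Hausdorff dimension at most $d$, with the following property: whenever $v_k\in A\setminus\{v\}$ tends to $v$, a subsequence of $(v_k-v)/\|v_k-v\|$ converges to a point of $\mathcal N_v$. Then $A$ is $d$-rectifiable.*

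**Proof.** Fix $v$. The set $\Gamma$ of such limits is compact, by a diagonal argument. Hence some orthogonal projection $p$ of finite rank $m$ has no zero on $\Gamma$. Let $X=\{pz/\|pz\|;\ z\in\Gamma\}\subset\mathbb R^m$. Since $X\times[1,2]$ has a bi-Lipschitz copy in $p\mathcal N_v$, we have $\dim X\le d-1$.

Consider the $d\times m$ matrices that annihilate some point of $X$. Solving for one column, we cover them by countably many Lipschitz images of subsets of $X\times\mathbb R^{d(m-1)}$. They therefore form a set of dimension at most $dm-1$. So some continuous linear map $\pi:H\to\mathbb R^d$ has no zero on $\Gamma$. By compactness of $\Gamma$, we may take $\pi$ in a fixed countable dense family.

For some integer $j$ we then have

$$\|v'-v\|\le j\,|\pi(v'-v)|\quad\text{for all }v'\in A\text{ with }\|v'-v\|<1/j.$$

Sort the points of $A$ according to $(\pi,j)$, and cut each class into countably many pieces of diameter less than $1/j$. On each piece $\pi$ has a Lipschitz inverse. □

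For $|W|>0$, let $\bar z_W$ be the mean of $z$ over $W$, and set

$$a(y,z)=\int\nabla y\cdot\nabla z-\int_Wyz,\qquad \ell(z)=\int_Wz,$$

$$Q_W(z)=\|z\|^2-\int_W(z-\bar z_W)^2=a(z,z)+\frac{\ell(z)^2}{|W|}.$$

**Proposition 3.3.** *Let $d\ge1$. Assume that, whenever $Q_W$ is nonnegative on an ideal $V$, the kernel of $Q_W|_V$ has dimension at most $d$. Then $\Sigma$ is $d$-rectifiable. If $\Phi=+\infty$, the assumption is needed only for $V=H$.*

**Proof.** Let $P$ be a nonnegative conic problem and $V=C\cap(-C)$. We have $Q_W\ge2F_P$, so $Q_W\ge0$ on the ideal $V$. The condition that $z=h_P(z)$ a.e. on $Z$ is equivalent to $z=\bar z_W$ a.e. on $Z$, and it implies $Q_W(z)=2F_P(z)$. Thus

$$\Lambda(P)=\{z\in V;\ F_P(z)=0,\ z=h_P(z)\text{ a.e. on }Z\}$$

is a linear subspace of the kernel of $Q_W|_V$, and $\dim\Lambda(P)\le d$.

Let $v\in\mathcal N(P)$. By Lemma 2.2, $P_v$ is nonnegative. We claim that

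$$\Lambda(P_v)\supset\Lambda(P)+\mathbb Rv.\tag{3}$$

Indeed, let $y\in\Lambda(P)\cup\{v\}$ and $c=h_P(y)$. Then $v\pm y\in C$, so $\pm y\in C'$. Also $y=c$ on $Z'$, and $\beta_{P_v}(y-c)=\beta_P(y-c)$. Hence $h_{P_v}(y)=c$ and $F_{P_v}(y)=F_P(y)=0$, which proves (3).

We show by downward induction on $\dim\Lambda(P)$ that $\mathcal N(P)$ is $d$-rectifiable. If $\dim\Lambda(P)=d$, then (3) gives $\mathcal N(P)=\Lambda(P)$. Otherwise, (3) and the induction hypothesis show that $\mathcal N(P_v)$ is $d$-rectifiable for each $v\in A:=\mathcal N(P)\setminus\Lambda(P)$. By Lemmas 3.1 and 3.2, so is $A$, and hence so is $\mathcal N(P)$.

The same two lemmas now apply to (RP) with $A=\Sigma$. If there is no obstacle, all the derived problems have $C=H$. □

## 4. Nodal domains without unique continuation

Fix $W$ with $|W|>0$. We recall the theorem of Hartman and Wintner [10]. Near each of its zeros, a nontrivial solution of $\Delta w+1_Ww=0$ in a connected *open* plane set is a nonzero homogeneous harmonic polynomial, up to higher order terms. In particular unique continuation holds in such a set.

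**Lemma 4.1.** (i) *Let $0\le u\in H$ satisfy $a(u,y)=0$ for all $y\in H$ with $0\le y\le u$. Then $\Delta u+1_Wu$ is a nonnegative measure on $\mathbb R^n$.*

(ii) *Let $n=2$, and let $w\in H$ satisfy $a(w,\cdot)=0$ on $H$ and $\ell(w)=0$. If $w_+$ or $w_-$ has compact support in $\Omega$, then $w=0$.*

**Proof.** (i) Let $0\le\varphi\in C_c^\infty(\mathbb R^n)$ and test with $\varphi\min(1,u/\varepsilon)$. Dropping a nonnegative term and letting $\varepsilon\downarrow0$, we get $a(u,\varphi)\le0$.

(ii) Suppose that $w_-$ has compact support. The distribution $\Delta w+1_Ww$ is supported on $\partial\Omega$, near which $w=w_+$. It is nonnegative by (i), and its total mass is $\ell(w)=0$. So $w$ is a compactly supported solution in $\mathbb R^2$, and $w=0$. □

The next lemma replaces unique continuation in Courant's argument. It is a relative of the triple point theorem for harmonic measure of Bishop, Eremenko–Fuglede–Sodin and Tsirelson. The blow-up in its proof follows the idea of Tolsa and Volberg [22], where these references can be found.

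**Lemma 4.2.** *Let $V$ be an ideal, and let $u_1,u_2,u_3\in V$ be nonnegative, with $u_iu_j=0$ for $i\ne j$. If the three forms $a(u_i,\cdot)$ coincide on $V$, then they vanish on $V$.*

**Proof.** If $0\le y\le u_i$ and $j\ne i$, then $a(u_i,y)=a(u_j,y)=0$. So $\nu_i=\Delta u_i+1_Wu_i$ is a nonnegative measure in $H^{-1}(\mathbb R^n)$. It does not charge sets of zero capacity, and $\int y\,d\nu_i=-a(u_i,y)$ for $y\in H$. Here $y$ is represented by the limit of its averages over balls, which exists quasi-everywhere.

Assume that $a(u_1,y)\ne0$ for some $y\in V$, which we may take nonnegative. Since $\varphi y\in V$ for smooth $\varphi$, the measures $y\nu_i$ coincide. Hence the $\nu_i$ have the same restriction $\mu\ne0$ to $\{y>0\}$. Moreover $\int u_i\,d\nu_i=0$, so each $u_i$ vanishes $\mu$-a.e.

If $n=1$, take a component $I$ of $\{y>0\}$ with $\mu(I)>0$. No $u_i$ vanishes identically on $I$. Yet $u_2-u_3$ solves $w''+1_Ww=0$ on $I$ and vanishes where $u_1>0$. This is a contradiction.

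Let $n=2$. By differentiation of measures, $\mu$-almost every point, taken as the origin, has the following properties as $r\downarrow0$, for some $c>0$:

$$(\nu_i-\mu)(B_r)=o(\mu(B_r)),\qquad \mu(B_r)\ge cr^2,\qquad \int_{B_r}u_i=o(r^2).\tag{4}$$

The mean $M_i(r)$ of $u_i$ on $\partial B_r$ satisfies

$$2\pi rM_i'(r)=\nu_i(B_r)-\int_{B_r\cap W}u_i\quad\text{for a.e. }r.\tag{5}$$

The last integral is $O(r)$. Hence $M_i(0+)$ exists, and it is zero by (4). It follows that the increasing function

$$G(r)=\frac1{2\pi}\int_0^r\mu(B_s)\,\frac{ds}s$$

is finite, and that $M_i\le(1+o(1))G$. The last integral in (5) is therefore $O(r^2G(r))$, which gives $M_i=(1+o(1))G$. With $m(r)=2\pi\int_0^rG(s)s\,ds$, we obtain, for some $c'>0$,

$$\int_{B_r}u_i=(1+o(1))\,m(r),\qquad m(r)\ge c'r^4,\qquad m(4r)\ge c'r^2\mu(B_{2r}).\tag{6}$$

The second relation provides radii $r_k\downarrow0$ with $m(4r_k)\le4^5m(r_k)$.

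Set $U_i^k(x)=r_k^2u_i(r_kx)/m(r_k)$. By (4) and (6), these functions are bounded in $L^1(B_2)$, their Laplacians have bounded mass in $B_2$, and the mass of $\Delta(U_2^k-U_3^k)$ in $B_2$ tends to zero. A subsequence converges in $L^1_{\rm loc}(B_2)$ and a.e. to functions $U_i\ge0$, with $U_iU_j=0$ for $i\neq j$ and $\int_{B_1}U_i=1$. Then $U_2-U_3$ is a nonzero harmonic function that vanishes on the set $\{U_1>0\}$, which has positive measure. This is impossible. □

Call a nonzero function $0\le u\in H$ *indecomposable* if it is not the sum of two nonzero nonnegative elements of $H$ with zero product. The next lemma involves no differential equation. It has an analogue for planar graphs, due to van der Holst, Laurent and Schrijver [12]. The use of the Borsuk–Ulam theorem to bound multiplicities is due to Sévennec [18].

**Lemma 4.3.** *Let $E\subset H$ be a finite-dimensional subspace such that $w_+$ is indecomposable for every $w\in E\setminus\{0\}$. Then $\dim E\le2n-1$. If $n=2$, $\Omega$ is simply connected, and none of these functions $w_+$ has compact support in $\Omega$, then $\dim E\le2$.*

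**Proof.** Let $\mathbb S$ be the unit sphere of $E$. If $n=1$, the sets $\{w>0\}$ and $\{w<0\}$ are disjoint intervals. The difference of the barycenters of $w_+$ and $w_-$ is then an odd continuous function without zeros on $\mathbb S$, so $\dim E\le1$. From now on $n=2$.

*Step 1: paths.* Represent a basis of $E$ by pointwise limits of rapidly converging sequences in $C_c^\infty(\Omega)$, with the value $0$ where there is no limit. The elements of $E$ become Borel functions vanishing outside $\Omega$. There is a Borel set $A\subset\mathbb R$ of full measure such that they are absolutely continuous on each horizontal or vertical line meeting $A^2$.

Set $X_w=\{x\in A^2;\ w(x)>0\}$. A *$w$-path* is a polygonal path on which $w>0$, with vertices in $A^2$ and with horizontal or vertical edges. We claim that any two points of $X_w$ are joined by a $w$-path.

Let $Y\subset X_w$ be the set of points joined to a given one. Being joined by a single edge is a Borel relation, by continuity on lines. So $Y$ is a countable union of projections of Borel sets, and is Lebesgue measurable. Using a horizontal edge followed by a vertical one, we see from Fubini's theorem that $|Y|>0$.

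On each of the above lines, a component of $\{w>0\}$ has either all or none of its points of $A^2$ in $Y$. Hence $w1_Y$ agrees a.e. on the line with an absolutely continuous function, whose derivative is $1_Y$ times that of $w$. Thus $w1_Y\in H^1(\mathbb R^2)$, and $w1_Y\in H$ because $0\le w1_Y\le w_+$. Since $w_+$ is indecomposable, there is only one such class $Y$.

*Step 2: enclosing paths.* Let $O$ be the set of $w\in\mathbb S$ such that some closed $w$-path has nonzero winding number about a point of $X_{-w}$. By Step 1, this path then winds about all of $X_{-w}$. The set $O$ is open.

Two disjoint closed curves cannot each wind about the other, as one sees at a point of their union farthest from the origin. Hence $O\cap(-O)=\emptyset$. The odd continuous function

$$\sigma(w)=\operatorname{dist}(w,\mathbb S\setminus O)-\operatorname{dist}(-w,\mathbb S\setminus O)$$

therefore vanishes only on the compact set $M=\mathbb S\setminus(O\cup-O)$.

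*Step 3: an angle.* For $w\in M$, continue the argument of $x-y$ along $w$-paths in $x$ and $(-w)$-paths in $y$. All winding numbers vanish, so this defines a function $\theta_w$ on $X_w\times X_{-w}$, unique up to a constant in $2\pi\mathbb Z$.

By compactness, there are $x_1,\dots,x_p\in A^2$ and $\delta>0$ with $\max_jw(x_j)>\delta$ on $\mathbb S$. Let $\chi_j(w)$ be proportional to $(w(x_j)-\delta)_+$, with $\sum_j\chi_j(w)=1$. Then

$$\Theta(w)=\exp\Big(i\sum_{j,k}\chi_j(w)\chi_k(-w)\,\theta_w(x_j,x_k)\Big)$$

is well defined on $M$. It is odd, since we may take $\theta_{-w}(y,x)=\theta_w(x,y)+\pi$.

To see that $\Theta$ is continuous at $w_0\in M$, join the points $x_j$ where $\pm w_0>0$ by $(\pm w_0)$-paths. For $w$ near $w_0$ these remain $(\pm w)$-paths, and no other point has $\chi_j(\pm w)>0$. So the angles in the sum may be taken independent of $w$.

Extend $\Theta$ to an odd continuous map $\mathbb S\to\mathbb R^2$. The odd map $(\Theta,\sigma):\mathbb S\to\mathbb R^3$ has no zero, so $\dim E\le3$ by the Borsuk–Ulam theorem.

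If $\Omega$ is simply connected, a closed path in $\Omega$ and the points about which it winds form a compact subset of $\Omega$. Under the last hypothesis of the lemma we thus have $O=\emptyset$, and $\Theta$ alone gives $\dim E\le2$. □

## 5. How large can the set of equilibria be?

Let $N(\Omega)$ be the largest number of nonzero nonnegative functions $\psi_i\in H$ such that

$$\psi_i\psi_j=0\quad(i\ne j),\qquad\int|\nabla\psi_i|^2\le\int\psi_i^2.\tag{7}$$

If $n=1$, then $N(\Omega)=\lfloor|\Omega|/\pi\rfloor$. If $n=2$, the Faber–Krahn inequality gives $N(\Omega)\le|\Omega|/(\pi j_0^2)$. Here and below, $j_k$ is the first positive zero of the Bessel function $J_k$.

**Proposition 5.1.** *Let $Q_W$ be nonnegative on an ideal $V$. The kernel of $Q_W|_V$ has dimension at most $\max(2n,N(\Omega)-1)$. If $V=H$, the dimension is at most $2n$, and it is at most $3$ if in addition $\Omega$ is a simply connected plane domain.*

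**Proof.** The kernel is finite-dimensional, since $H$ embeds compactly in $L^2$. Let $E$ be its intersection with $\ker\ell$, which has codimension at most one in it. For $w\in E$ we have $a(w,\cdot)=0$ on $V$.

*Case 1: $a$ is nonnegative on $V$.* The kernel then equals $E=E_0\cap\ker\ell$, where $E_0=\{w\in V;\ a(w,w)=0\}$. The space $E_0$ is finite-dimensional and stable under $w\mapsto|w|$. Like every finite-dimensional vector sublattice of $L^2$, it has a basis of nonnegative functions with pairwise zero products. These satisfy $\int_W\psi_i^2=\|\psi_i\|^2>0$, so (7) holds and $\ell(\psi_i)>0$. Hence $\dim E\le\max(0,N(\Omega)-1)$. If $V=H$, each $\psi_i$ is superharmonic and thus positive in $\Omega$, so $E=\{0\}$.

*Case 2: $a(\xi,\xi)<0$ for some $\xi\in V$.* Let $w\in E\setminus\{0\}$. Since $\int_Ww^2>0$ and $\ell(w)=0$, both $w_+$ and $w_-$ are nonzero. Suppose that $w_+=u_1+u_2$ is a nontrivial decomposition, and set $u_3=w_-$. Then $u_i\in V$ and $a(u_i,u_i)=\pm a(w,u_i)=0$. In particular $\ell(u_i)>0$, and we rescale so that $\ell(u_i)=1$.

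Now $Q_W(u_i-u_j)=0$, so $u_i-u_j\in E$ and the forms $a(u_i,\cdot)$ coincide on $V$. By Lemma 4.2 they vanish. But then $Q_W(\xi-\ell(\xi)u_1)=a(\xi,\xi)<0$, a contradiction.

Thus $w_+$ is indecomposable, and Lemma 4.3 gives $\dim E\le2n-1$. If $V=H$ and $\Omega\subset\mathbb R^2$ is simply connected, Lemmas 4.1(ii) and 4.3 give $\dim E\le2$. □

Propositions 3.3 and 5.1, together with Lemma 2.2, prove our main result.

**Theorem 5.2.** *For every $f\in L^2(\Omega)$ and $L>0$, the set $\Sigma$ of stable equilibria, which contains all local solutions of* (RP), *is $d$-rectifiable, where*

(i) *$d=\max(2n,N(\Omega)-1)$ for an arbitrary obstacle;*

(ii) *$d=2n$ if $\Phi=+\infty$;*

(iii) *$d=3$ if $\Phi=+\infty$ and $\Omega$ is a simply connected plane domain.*

## 6. Optimality of the bounds

Our first examples are completely flooded tanks. The eigenvalue problem attached to $Q_\Omega$ was studied by Greco and Lucia [9], and its triple eigenvalue on the disc was observed by Bartolucci and Jevnikar [2].

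**Lemma 6.1.** *Assume that the second Dirichlet eigenvalue of $\Omega$ equals $1$ and has multiplicity $m$. Assume also that some $\zeta\in H$ satisfies*

$$-\Delta\zeta-\zeta=1,\qquad\int\zeta=-|\Omega|.\tag{8}$$

*If $\Phi=+\infty$ and $f=-L/|\Omega|$, then $S$ is a convex set of dimension $m+1$.*

**Proof.** Take $W=\Omega$. Then $a(\zeta,\cdot)=\ell$ and $a(\zeta,\zeta)<0$. Since $a$ has index one, it is nonnegative on $\ker\ell$, and its null vectors there form the second eigenspace. By (8), $\zeta$ lies in the kernel of the bilinear form of $Q_\Omega$. As $H=\mathbb R\zeta\oplus\ker\ell$, the form $Q_\Omega$ is nonnegative. Its kernel has dimension $m+1$ and consists of bounded functions.

With $h_0=\bar v_\Omega-L/|\Omega|$, we compute

$$F(v)\ge J_{\rm RP}(v,h_0)=\frac12Q_\Omega(v)+\frac12\int_\Omega(v-h_0)_-^2+\frac{L^2}{2|\Omega|},$$

with equality if $v\ge h_0$. Hence $S=\{v\in\ker Q_\Omega;\ v-\bar v_\Omega+L/|\Omega|\ge0\}$, which is a convex neighborhood of $0$ in the kernel. □

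**Theorem 6.2.** *Let $\Phi=+\infty$, $L>0$ and $f=-L/|\Omega|$. The set $S$ has dimension $2$ if $\Omega=(0,2\pi)$, dimension $3$ if $\Omega$ is the disc of radius $j_1$, and dimension $4$ for a suitable bounded Lipschitz domain $\Omega\subset\mathbb R^2$.*

**Proof.** In the first two cases apply Lemma 6.1, with $\zeta=\cos x-1$ and $\zeta=J_0(r)/J_0(j_1)-1$ respectively.

The third domain consists of four chambers, connected like the vertices of a complete graph, and of reservoirs of adjustable area. Modelling a multiple eigenvalue on a complete graph is an idea of Colin de Verdière [7].

*Step 1: the family of domains.* Let $D$ be the union of the three chambers $\{2<r<3,\ |\theta-2k\pi/3|<\pi/4\}$, and let $\lambda_*$ be their first eigenvalue. The disc $B_{\rho_*}$ with the same first eigenvalue has $\rho_*^2\le5/4$, by the Faber–Krahn inequality. Fix $b\in(0,1)$ with $\pi^2/(4b^2)>2\lambda_*$. Let $\Omega$ be the union of $B_\rho$, of $D$, and of the following sets and their rotations by $\pm2\pi/3$:

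- the radial channel $\{0<r<5/2,\ |\theta|<\varepsilon t\}$;
- the circular channel $\{|r-5/2|<\varepsilon(1-t)\}$;
- the reservoir $(4,4+s)\times(-b,b)$;
- the passage $(5/2,4]\times(-\eta,\eta)$.

Here $|\rho-\rho_*|\le\delta$, $0\le\varepsilon\le\delta$, $0\le t\le1$, $s\ge1$, and $\delta,\eta$ are small. Until Step 5 we take $\eta=0$.

We use Šverák's theorem [20]. For open subsets of a fixed disc whose complements have a bounded number of components, Hausdorff convergence of the complements implies norm convergence of the Dirichlet resolvents in $L^2$. So eigenvalues and spectral projections depend continuously on all our parameters, including at the values where a channel closes.

Let $\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues on functions invariant under rotation by $2\pi/3$, with orthonormal eigenfunctions $\phi_j$. Let $\tau$ be the least eigenvalue on the orthogonal complement. Its multiplicity there is at least two.

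For $\varepsilon=0$ and $\rho=\rho_*$ we have $\alpha_1=\alpha_2=\lambda_*<\alpha_3$, with nonnegative eigenfunctions $e_0$ on the disc and $e_1$ on $D$. For small $\delta$, the gap $\alpha_3-\alpha_2$ thus stays bounded below. The plane spanned by $\phi_1,\phi_2$ stays close to the one spanned by $e_0,e_1$, and inherits its orientation.

When $\varepsilon t>0$, the eigenvalue $\alpha_1$ is simple. We take $\phi_1\ge0$ and choose the sign of $\phi_2$ so that $(\phi_1,\phi_2)$ is positively oriented. This defines continuous functions

$$G_1=\int\phi_2,\qquad G_2=\alpha_2-\tau,\qquad G_3=|\Omega|+\alpha_2\sum_{j\ne2}\frac{(\int\phi_j)^2}{\alpha_j-\alpha_2}.$$

We look for a common zero.

*Step 2: choice of $\delta$ and $\varepsilon$.* Let $s=1$ and $\delta\to0$. Then $\alpha_2-\alpha_1\to0$, while $\int\phi_1$ stays bounded below and the sum over $j\ge3$ stays bounded. Fix $\delta$ so that $G_3<0$ whenever $s=1$.

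Now let $\varepsilon\to0$. Uniformly in $t$, the function $\phi_2$ tends to $e_1$ if $\rho=\rho_*+\delta$. It tends to the negative first eigenfunction of $B_\rho$ if $\rho=\rho_*-\delta$. Fix $\varepsilon>0$ so that $\pm G_1>0$ for $\rho=\rho_*\pm\delta$.

*Step 3: for some $t_0\in(0,1)$, the conditions $t=t_0$ and $G_1=0$ imply $G_2<0$.* Otherwise we obtain in the limit $t=0$ an invariant eigenfunction with zero mean and eigenvalue $\alpha_2\ge\tau$. At $t=0$ the disc is separated from the connected ring of chambers, and $\alpha_1,\alpha_2$ are the first eigenvalues of these two components. A zero mean forces $\alpha_1=\alpha_2$. This number is then the bottom of the whole spectrum, and all its eigenfunctions are invariant. So $\tau>\alpha_2$, a contradiction.

*Step 4: the conditions $t=1$ and $G_1=0$ imply $G_2>0$.* Otherwise $\phi_2$ is a second eigenfunction of the component of $\Omega$ containing the origin, and this component is simply connected. By Courant's theorem $\phi_2$ has two nodal domains, and both are invariant.

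Each nodal domain contains a closed curve winding about the origin. To get one, join a point to its rotated image by a path avoiding the origin, and rotate this path twice. These two curves are disjoint. Considering a point of their union nearest to the origin, we see that one of them winds about the other, and hence about a whole nodal domain. That nodal domain is relatively compact in the component. After a dilation, this contradicts Lemma 4.1(ii).

*Step 5: conclusion.* For $\eta=0$, the quantities $\alpha_1,\alpha_2,\phi_1$ do not depend on $s$, whereas $|\Omega|\to\infty$ as $s\to\infty$. So there is $s_1$ such that $G_3>0$ for $s=s_1$ and $t\in[t_0,1]$. By Steps 3 and 4 and compactness, for large $\kappa$ the function

$$\widetilde G_2=G_2+\kappa(2t-1-t_0)|G_1|$$

is negative at $t=t_0$ and positive at $t=1$.

Thus $G_1,\widetilde G_2,G_3$ have strictly opposite signs on the corresponding opposite faces of $[\rho_*-\delta,\rho_*+\delta]\times[t_0,1]\times[1,s_1]$. This persists for small $\eta>0$, and then $\Omega$ is a connected Lipschitz domain. The Poincaré–Miranda theorem provides a point where $G_1=G_2=G_3=0$.

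At this point $\alpha_2=\tau$ is the second eigenvalue, with multiplicity at least three. The function

$$\zeta=\alpha_2\sum_{j\ne2}\frac{\int\phi_j}{\alpha_j-\alpha_2}\,\phi_j$$

satisfies $-\Delta\zeta-\alpha_2\zeta=\alpha_2$ and has mean $-1$. After dilation by $\sqrt{\alpha_2}$, Lemma 6.1 gives $\dim S\ge4$. Equality follows from Theorem 5.2. □

**Theorem 6.3.** *Let $N=N(\Omega)\ge1$, $L>0$ and $f=0$. There is a nonnegative obstacle $\Phi\in H$ for which $S$ contains a simplex of dimension $N-1$. In particular, the bound of Theorem* 5.2(i) *is attained on every domain with $N(\Omega)>2n$.*

**Proof.** Take $\psi_1,\dots,\psi_N$ as in (7). For each $i$, let $V_i(t)$ consist of the elements of $H$ that vanish a.e. outside $\{\psi_i>0,\ x_1<t\}$. Let $\lambda_i(t)$ be the infimum of $\|y\|^2/\int y^2$ on this space, and set $t_i=\inf\{t;\ \lambda_i(t)\le1\}$.

By compactness, $\lambda_i(t_i)\le1$. A cutoff in $x_1$ shows that $\bigcup_{t<t_i}V_i(t)$ is dense in $V_i(t_i)$, so $\lambda_i(t_i)=1$. Let $\phi_i\ge0$ be a minimizer with $\int\phi_i=1$, and set $\Phi=L\sum_i\phi_i$.

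If $v\le\Phi$, then $v_+=\sum_i\min(v_+,L\phi_i)$, and the $i$th term belongs to $V_i(t_i)$. Hence $F(v)\ge J_{\rm RP}(v,0)\ge0$. If $v=\sum_im_i\phi_i$ with $m_i\ge0$ and $\sum_im_i=L$, then $v\in K$, the water level is $0$, and $F(v)=0$. □

## 7. The tank without load

For the plasma problem, a global argument improves on the linear bound. The idea of combining compactness and analyticity of a set of minimizers comes from Tomi's work on the Plateau problem [23]. By a *finite graph* we mean a compact polyhedron of dimension at most one.

**Theorem 7.1.** *Let $\Omega\subset\mathbb R^2$ be simply connected, $f=0$ and $\Phi=+\infty$. Then the set $S$ of global solutions is homeomorphic to a finite graph.*

**Proof.** By [4, Propositions 3.2 and 5.4], $S$ is compact, and $F=-hL/2$ at a stationary point with level $h$. So all solutions have the same level $h$, and $S$ is exactly the set of $v\in H$ such that

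$$-\Delta v=(v-h)_+,\qquad\int_\Omega(v-h)_+=L.\tag{9}$$

These functions are positive. By elliptic regularity, $S$ is also compact in $C(\overline\Omega)$ and in $C^{2,\alpha}_{\rm loc}(\Omega)$ for every $\alpha\in(0,1)$.

If $h\le0$, then $-\Delta v\ge v>0$, so the first eigenvalue of $\Omega$ is at least one. The difference $w$ of two solutions satisfies $-\Delta w=w$ and has zero mean, hence vanishes. So assume $h>0$. Fix $v\in S$, and set $u=v-h$ and $W=\{u>0\}\Subset\Omega$. Stability gives $Q_W\ge0$ on $H$.

*Step 1: the shoreline.* We recall the argument of [14]. If $W$ had two components, a combination of the restrictions of $u$ to them would be a null vector of $Q_W$ in $\ker\ell$. This contradicts Lemma 4.1(ii). The set $\{u<0\}$ is also connected, by the maximum principle and the connectedness of $\partial\Omega$.

At a critical zero of $u$, the Hartman–Wintner theorem would give at least four sectors of alternating signs. By the Jordan curve theorem, this is incompatible with the connectedness of both sets. Hence $\Gamma=\{u=0\}$ is a single Jordan curve, on which $\nabla u\ne0$. By [13] it is analytic, and $u$ is smooth up to $\Gamma$ from each side.

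*Step 2: a locally injective map.* Let $\varphi$ map $\Omega$ conformally onto the unit disc. We claim that

$$\pi(v)=\int_\Omega(v-h)_+\,\varphi\in\mathbb C$$

is injective on a neighborhood of $v$ in $S$.

Otherwise there are $v_k\ne v_k'$ in $S$ that tend to $v$ and have equal images. Their normalized differences satisfy $-\Delta w_k=q_kw_k$ and $\int q_kw_k=\int q_kw_k\varphi=0$, where $0\le q_k\le1$ and $q_k\to1_W$ a.e. In the limit we get $w\in H\setminus\{0\}$ with

$$-\Delta w=1_Ww,\qquad\int_Ww=\int_Ww\varphi=0.$$

By the proof of Proposition 5.1, the sets $\{w>0\}$ and $\{w<0\}$ are connected.

The function $w\circ\varphi^{-1}$ is harmonic near the unit circle and vanishes on it. Its normal derivative is not identically zero, by unique continuation. By Green's formula this derivative is orthogonal to $1$, $\cos\theta$ and $\sin\theta$, so it changes sign at least four times. Again this contradicts the connectedness of both sign sets.

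*Step 3: analytic structure.* Take a smooth vector field $X$, compactly supported in $\Omega$ and transversal to $\Gamma$. Extend functions $\rho\in C^{2,\alpha}(\Gamma)$ to the plane by a bounded linear operator. For small $\rho$, set $\Psi_\rho=\mathrm{id}+\rho X$ and $W_\rho=\Psi_\rho(W)$.

Let $\lambda(\rho)$ be the first eigenvalue of $W_\rho$, and $p_\rho$ the eigenfunction with integral $L$. Let $q_\rho$ be harmonic in $\Omega\setminus\overline{W_\rho}$, equal to $0$ on $\partial W_\rho$ and to $-h$ on $\partial\Omega$. With $\nu$ the outer normal of $W$, define

$$\mathcal M(\rho)=\big(\lambda(\rho)-1,\ \partial_\nu(p_\rho\circ\Psi_\rho)-\partial_\nu(q_\rho\circ\Psi_\rho)\big)\in\mathbb R\times C^{1,\alpha}(\Gamma).$$

The pulled-back equations are posed on fixed domains. Their coefficients are analytic in $\rho$, and independent of $\rho$ near $\partial\Omega$. Since $\lambda(0)$ is simple, Schauder theory and the analytic implicit function theorem show that $\mathcal M$ is analytic.

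We have $\mathcal M(\rho)=0$ exactly when $h+p_\rho$ and $h+q_\rho$ glue to a solution of (9). Conversely, the shoreline of each solution near $v$ is $\Psi_\rho(\Gamma)$ for a unique small $\rho$, which depends continuously on the solution. So $S$ near $v$ is homeomorphic to $\mathcal M^{-1}(0)$ near $0$.

The shape derivatives $p'$ and $q'$ in a direction $\rho$ both equal $-\rho X\cdot\nabla u$ on $\Gamma$. Since $u$ is $C^2$ across $\Gamma$, the second component of $\mathcal M'(0)\rho$ is $\partial_\nu p'-\partial_\nu q'$. Up to a compact operator, this is $-\mathcal D(\rho X\cdot\nabla u)$. Here $\mathcal D$ is the sum of the harmonic Dirichlet-to-Neumann maps of the two sides of $\Gamma$, with zero data on $\partial\Omega$.

The map $\mathcal D:C^{2,\alpha}(\Gamma)\to C^{1,\alpha}(\Gamma)$ is an isomorphism, whose inverse is the single layer Green potential of $\Omega$. Hence $\mathcal M'(0)$ is Fredholm. By Lyapunov–Schmidt reduction, $S$ is locally homeomorphic to a finite-dimensional real analytic set.

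*Step 4: conclusion.* Real analytic sets are triangulable [15], and the link of each of their points has even Euler characteristic [19]. By Step 2, the local triangulations of $S$ have dimension at most two. The parity property then means that each edge belongs to an even number of triangles.

Let $S_2$ be the compact set of points all of whose neighborhoods in $S$ have dimension two. Take $v\in S_2$ as a vertex. Its link is a graph with at least one edge and with even degrees, so it contains a cycle. The cone over this cycle is a topological disc in $S_2$, with $v$ in its interior. By Step 2 and invariance of domain, $\pi(S_2)$ is a neighborhood of $\pi(v)$.

Thus $\pi(S_2)$ is both open and compact in $\mathbb C$, and so it is empty. The compact set $S$ is therefore locally a polyhedron of dimension at most one, and hence a finite graph. □

**Remark 7.2.** Unlike the bounds of Theorem 5.2, this one is not shown to be optimal. We do not know whether $S$ is always finite under the hypotheses of Theorem 7.1.
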